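\documentclass[oneside]{amsart}
\usepackage[T1]{fontenc}
\usepackage{float}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem*{rem*}{Remark}

\begin{document}

\title[A short proof of super-resolution frequency recovery]{A short proof of super-resolution frequency recovery for cyclic arrival rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chen, Lee and Negahban showed that the peaks of a thresholded Hann periodogram recover the frequencies of a cyclic Poisson arrival rate observed on $[0,T]$, even if they are only $4/T$ apart. We give a short self-contained proof of this guarantee, with the same assumptions, threshold and probability.

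At a peak of $|F|$, adding a real multiple of $F'$ to $F$ cannot decrease the modulus, and the multiple can be chosen to cancel the nearest signal. This one inequality determines both the number of estimates and their precision. The noise is controlled by the mean value property of entire functions, with no discretization of time or frequency. As a by-product, the refined error bound improves by a factor of 22 and no longer needs a side condition.
\end{abstract}

\maketitle

\section{Introduction\label{sec:intro}}

Arrivals to emergency departments and call centres follow several cycles at once, and are well described by a Poisson process whose rate is a sum of sinusoids \cite{CGLS}. Accordingly, let $\{N(t):t\geq0\}$ be a nonhomogeneous Poisson process with intensity
\begin{equation}
\lambda(t)=\sum_{k=0}^{p}c_{k}e^{2\pi i\nu_{k}t}\geq0,\qquad t\geq0,\label{eq:rate}
\end{equation}
and mean $\Lambda(t)=\int_0^t\lambda(s)ds$. Here $\nu_0=0$, and the other frequencies lie in a known band $[-B,B]$. The task is to find $p$ and the $\nu_k$ from the arrival times $t_j$ in $[0,T]$, where $T>1$.

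Chen, Lee and Negahban \cite{CLN} proposed Algorithm \ref{alg:proc} for this task. Their main result \cite[Proposition 3]{CLN} assumes that the frequencies are at least $4/T$ apart and that no amplitude is too small. It states that with high probability the algorithm returns exactly one estimate per frequency, and it bounds the errors. Our purpose is to give a simpler proof of this result, which appears in a slightly stronger form as Proposition \ref{prop:main} below.

\begin{algorithm}
\caption{The frequency selection procedure of \cite{CLN}\label{alg:proc}}
\begin{description}
\item[1] Given a window $w$, compute $H(\nu)=\frac1T\sum_{j}w(t_{j})e^{-2\pi i\nu t_{j}}$. A \emph{peak} is a local maximum of the periodogram $|H|$ on $[-B,B]$.
\item[2] Given a threshold $\tau$ and a radius $r$, put $R=\{\nu:r\leq|\nu|\leq B,\ |H(\nu)|>\tau\}$ and record the estimate $\hat\nu_0=0$.
\item[3] While $R$ contains a peak, record the location $\hat\nu$ of the highest one and delete $(\hat\nu-r,\hat\nu+r)$ from $R$.
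\end{description}
\end{algorithm}

After a review of related work, section \ref{sec:overview} derives the inequality on which the proof rests. Section \ref{sec:findfreq} states a leakage bound, a noise bound and the recovery guarantee, and section \ref{sec:discuss} concludes. The three statements are proved in Appendix \ref{appendix:proofs}.

\textbf{Contributions to literature.} Periodograms for point processes go back to Bartlett \cite{bartlett}. Their peaks were studied asymptotically by Vere-Jones \cite{vere-jones} for one frequency and by Shao and Lii \cite{shao} for several. In other observation models, windowed Fourier transforms have been used to localize frequencies by Karabash and Prestin \cite{KP}, by Li, Ni and Ying \cite{LNY}, and in the localized kernel method \cite{kitimoon}. Recently Li and Weiss \cite{LW} proved consistency of greedy peak selection for fixed frequencies in Gaussian noise. These results do not give the finite sample guarantee for Algorithm \ref{alg:proc} at separation $4/T$, and the only earlier proof of it that we know is the one in \cite{CLN}.

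From that proof we keep the split into signal, leakage and noise, the summation of leakage along progressions of step $4/T$, and the exponential moment bound for Poisson noise. Three things become simpler.

First, \cite{CLN} locates the estimates in stages: by thresholding, then by quadratic bounds on the main lobe, and then by two applications of the mean value theorem. Here the inequality (\ref{eq:peak}) gives both the count and the precision. It is a way of using the classical first order condition at a peak \cite{shao,vere-jones} without a Taylor expansion.

Second, \cite{CLN} bounds the noise by binning time, passing to a frequency grid through a dual norm inequality from \cite{bhaskar}, and letting the bins shrink. The bound is then applied a second time to the derivative. We bound the noise and its derivative together by averaging over discs, a standard device for random analytic functions (see for example \cite{HKPV}).

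Third, \cite{CLN} locates the top of every side lobe and evaluates hundred-term sums with polygamma remainders. We need one telescoping sum, and the only side lobe examined closely is the first. Separate estimates for $\sup|H|$ are also unnecessary, because this supremum equals $H(0)$.

\section{Overview of the approach\label{sec:overview}}

Throughout, $w(t)=\sin^2(\pi t/T)$ is the Hann window. We measure frequency in units of $1/T$, so that the signal frequencies become $x_k=T\nu_k$ and the band becomes $[-BT,BT]$. In the centred time $\phi=\pi(t/T-1/2)\in[-\pi/2,\pi/2]$, put
\[
F(x)=2e^{i\pi x}H(x/T)=\frac2T\int_0^T e^{-2ix\phi}\cos^2\phi\,dN(t).
\]
Writing $dN=\lambda\,dt+d(N-\Lambda)$ gives $F=G+Z$, where
\[
G(x)=\sum_{k=0}^p a_kK(x-x_k),\qquad Z(x)=\frac2T\int_0^T e^{-2ix\phi}\cos^2\phi\,d(N-\Lambda)(t),
\]
the coefficients are $a_k=c_ke^{i\pi x_k}$, and
\[
K(x)=\frac2\pi\int_{-\pi/2}^{\pi/2}e^{-2ix\phi}\cos^2\phi\,d\phi=\frac{\sin\pi x}{\pi x(1-x^2)}=\prod_{n\geq2}\left(1-\frac{x^2}{n^2}\right).
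\]
Logarithmic differentiation of the product gives the odd function
\begin{equation}
q(x)=-\frac{K'(x)}{K(x)}=\sum_{n\geq2}\left(\frac1{n-x}-\frac1{n+x}\right).\label{eq:q}
\end{equation}
On $[0,2)$ it is increasing and convex, with $q(x)\geq x$ and $q(1)=3/2$.

Now let $x$ be a point of the band other than a signal frequency. Write $x=x_k+h$, where $x_k$ is a nearest signal frequency, and define
\[
\kappa(x)=\begin{cases}1/q(h)&0<|h|<2,\\0&|h|\geq2.\end{cases}
\]
In the first case $K(h)+\kappa(x)K'(h)=0$, so the $k$-th signal drops out of $F(x)+\kappa(x)F'(x)$, however strong it is. On the other hand,
\begin{equation}
|F(x)|\leq|F(x)+\kappa(x)F'(x)|\qquad\text{if }x\text{ is a peak}.\label{eq:peak}
\end{equation}
Indeed, for real $\kappa$ we have $|F+\kappa F'|^2=|F|^2+\kappa\,(|F|^2)'+\kappa^2|F'|^2$. The middle term vanishes at an interior peak. At a peak $x=BT$ both $\kappa(x)$ and $(|F|^2)'$ are nonnegative, and at a peak $x=-BT$ both are nonpositive.

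Thus the height of a peak is bounded by leakage and noise alone. If $|h|\geq1$ then $|\kappa(x)|\leq2/3$, and the bound will keep the peak from exceeding the threshold. If the peak is known to be high, the same bound forces $|\kappa(x)|$ to be large and hence $|h|$ to be small.

\section{Frequency recovery\label{sec:findfreq}}

Write $M=\max_{0\leq k\leq p}|c_k|$, $m=\min_{0\leq k\leq p}|c_k|$, $\bar\Lambda_T=\Lambda(T)/T$ and $\bar N_T=N(T)/T$. Conditions A1 and A2 below are those of \cite{CLN}. The first one separates the frequencies.
\begin{description}
\item[A1] There is a $g=g(T)\geq4$ such that $|\nu_k-\nu_l|\geq g/T$ for $0\leq k<l\leq p$.
\end{description}
Let $G_k(x)=G(x)-a_kK(x-x_k)$ be the leakage from the frequencies other than $x_k$.

\begin{lem}\label{lem:leak}
We have $a_0=M$, and under A1 the following hold.
\begin{enumerate}
\item[i)] $|G_k(x_k)|\leq0.0104M$. If $|x-x_k|\leq1$, then $|G_k(x)|\leq0.03M$ and $|G_k'(x)|\leq10M/g^3$.
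\item[ii)] If $\min_k|x-x_k|\geq1$, then $|G(x)+\kappa(x)G'(x)|\leq0.0568M$.
\end{enumerate}
\end{lem}

To describe the noise, fix $0<\beta<1$, $\gamma>1$ and $\alpha\geq\gamma/(\gamma-1)$, and put
\[
\sigma=\alpha\left(\frac{\bar\Lambda_T\log T}{T}\right)^{1/2},\qquad\mu=\left(\frac{1+\beta}{1-\beta}\right)^{1/2}.
\]

\begin{lem}\label{lem:noise}
Suppose $BT\geq2$. With probability at least
\begin{equation}
1-8\gamma\pi B\left[T^{1-\left(\frac{\gamma-1}{\gamma}\alpha\right)^{2}}+T\exp\left\{-(\Lambda(T)\log T)^{1/2}\right\}\right]-2e^{-\Lambda(T)\beta^{2}/4}\label{eq:prob}
\end{equation}
we have $|\bar N_T-\bar\Lambda_T|\leq\beta\bar\Lambda_T$ and
\[
|Z(x)+\kappa Z'(x)|\leq8\sigma\qquad\text{for all }x\in[-BT,BT]\text{ and }\kappa\in[-\tfrac23,\tfrac23].
\]
In particular $|Z|\leq8\sigma$ and $|Z'|\leq12\sigma$ on the band.
\end{lem}

The threshold of \cite{CLN} is
\begin{equation}
\tau=0.0574\sup_{\nu\in[0,B]}|H(\nu)|+\frac{4.23\alpha\bar N_T^{1/2}}{(1-\beta)^{1/2}}\left(\frac{\log T}{T}\right)^{1/2},\label{eq:tau}
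\end{equation}
and the second condition ensures that the weakest signal clears it.
\begin{description}
\item[A2] $m>0.0686M+16.9(1+\mu)\sigma$.
\end{description}

\begin{prop}\label{prop:main}
Assume A1 and A2, and run Algorithm \ref{alg:proc} with the Hann window, the radius $r=2/T$ and the threshold (\ref{eq:tau}). With probability at least (\ref{eq:prob}) it returns exactly $p+1$ estimates, and these can be numbered so that
\[
\max_k|\hat\nu_k-\nu_k|<\frac1T\min\left\{1,\frac{25M/g^3+30\sigma}{m}\right\}\leq\frac1T\min\left\{1,\frac{\epsilon(T)}{11}\right\},
\]
where
\[
\epsilon(T)=\frac{348(M+\alpha\bar\Lambda_T^{1/2})}{m}\max\left\{\frac1{g^3},\left(\frac{\log T}{T}\right)^{1/2}\right\}.
\]
\end{prop}

\begin{rem*}
Proposition 3 of \cite{CLN} gives the precision $2/T$, improving to $\min\{2,2\epsilon(T)\}/T$ when $\epsilon(T)\leq87/40$. Both bounds follow from the one above.
\end{rem*}

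\begin{rem*}
We count a one-sided maximum at $\pm B$ as a peak, whereas \cite{CLN} speaks of stationary peaks. Some convention at the edge is needed, because the lobe of a frequency at $B$ may have its top just outside the band. If every $\nu_k$ is at least $1/T$ from the edge, then on the event of Lemma \ref{lem:noise} no edge peak exceeds $\tau$, and the two readings agree.
\end{rem*}

\begin{rem*}
Lemma \ref{lem:leak} ii) also settles two details of the original argument. Thresholding confines $R$ to intervals of length $4/T$, and a deletion of radius $2/T$ need not remove all of such an interval. A second peak in the same interval must therefore be excluded, a step that is not spelled out in \cite{CLN}. Also, the tail sum bounds in \cite{CLN} lead to the coefficient $0.02844/0.49535=0.05741\ldots$, which is rounded down in (\ref{eq:tau}). Our proof covers the value $0.0574$ as stated.
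\end{rem*}

\section{Discussion\label{sec:discuss}}

The recovery guarantee reduces to bounding one expression, $F+\kappa F'$. Its random part is handled by an exponential moment and its deterministic part by a telescoping sum. What remains is the evaluation of a few closed-form expressions in Lemma \ref{lem:leak}. This has to be done with some accuracy because the threshold is tight: Twice the height of the first side lobe is already about $0.0534$, against the coefficient $0.0574$.

Inequality (\ref{eq:peak}) uses only that $K$ is positive and has nonzero slope on either side of the top of its main lobe. It can therefore be used with other windows, such as the $\cos^4$ window suggested in \cite{CLN} for larger dynamic ranges. We have not computed the constants for that case.

\appendix
\section{Proofs}\label{appendix:proofs}

\subsection*{Proof of Lemma \ref{lem:leak}}

Since $\lambda\geq0$, the form $\langle f_1,f_2\rangle=\lim_{L\to\infty}L^{-1}\int_0^Lf_1\bar f_2\lambda\,dt$ on trigonometric polynomials is positive semidefinite. For $e_\nu(t)=e^{2\pi i\nu t}$, the product $\langle e_\nu,e_{\nu'}\rangle$ is the coefficient of $e_{\nu'-\nu}$ in (\ref{eq:rate}). The Cauchy--Schwarz inequality gives $|c_k|\leq c_0$, so $a_0=M$. Bessel's inequality for $e_0$ and an orthogonal pair $e_{\nu_k},e_{\nu_l}$ gives
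\begin{equation}
|a_k|^2+|a_l|^2\leq M^2\qquad\text{unless }x_k-x_l\text{ is a signal frequency}.\label{eq:bessel}
\end{equation}

Next we bound the tails of the even function $K$. For $d>1$ define the decreasing functions
\[
W(d)=\frac1{\pi(d-1)d(d+1)},\qquad\ell(d)=\frac1{d-1}+\frac1d+\frac1{d+1}.
\]
Then $K(d)=-W(d)\sin\pi d$, $q(d)=\ell(d)-\pi\cot\pi d$, and
\begin{equation}
K(d)-\kappa K'(d)=-W(d)\left\{(1+\kappa\ell(d))\sin\pi d-\pi\kappa\cos\pi d\right\}.\label{eq:comb}
\end{equation}
For $d>3$ we have $8\pi W(d)\leq\frac1{(d-3)(d-1)}-\frac1{(d+1)(d+3)}$. Telescoping shows that for $d>1$,
\[
\sum_{j\geq0}W(d+4j)\leq S(d):=W(d)+\frac1{8\pi(d+1)(d+3)}.
\]
We will use the values
\begin{gather*}
S(3)<0.015,\qquad S(4+1/\pi)<0.0052,\qquad S(5)+S(6)<0.0057,\\
S(6+1/\pi)<0.0019,\qquad S(10)<0.0006.
\end{gather*}

The bound $|K|\leq W$ needs two refinements. For an integer $n\geq2$ we have $|K(n+s)|\leq\pi sW(n+s)$, and the right side increases on $0<s\leq1/\pi$ because $1/s>\ell(n+s)$ there. Hence
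\begin{equation}
|K(d)|\leq W(n+1/\pi)\qquad\text{for }d\geq n.\label{eq:lobes}
\end{equation}
On $(2,3)$, formula (\ref{eq:q}) gives $(\log|K|)''\leq-(d-2)^{-2}-(3-d)^{-2}\leq-8$. Also $|K(7/3)|<0.0266$ and $-0.34<q(7/3)<0$. So $|K|$ increases on $[2,7/3]$, and $|K|<0.0266\exp(0.34^2/16)<0.0268$ on $(2,3)$. As $|K(2.3)|$ and $W(3)$ are below $0.0262$, we find for $d\geq2$ that
\begin{equation}
|K(d)|<0.0268,\qquad\text{and }|K(d)|<0.0262\text{ unless }2.3<d<3.\label{eq:first}
\end{equation}

\begin{proof}[Proof of i)]
The $j$-th frequency on either side of $x_k$ is at distance at least $jg\geq4j$ from it, so (\ref{eq:lobes}) gives $|G_k(x_k)|\leq2S(4+1/\pi)M\leq0.0104M$. If $|x-x_k|\leq1$, then
\[
\sum_{l\neq k}W(|x-x_l|)\leq2\sum_{j\geq1}W(jg-1)\leq2(4/g)^3S(3)\leq0.03(4/g)^3,
\]
because $jg-n\geq(g/4)(4j-n)$ for $n=0,1,2$. The other two bounds follow from $|K|\leq W$ and $|K'|\leq(\pi+\ell)W\leq5W$ on $[3,\infty)$.
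\end{proof}

\begin{proof}[Proof of ii)]
Put $\kappa=\kappa(x)$, and call $|a_l|\,|K(x-x_l)+\kappa K'(x-x_l)|/M$ the contribution of $x_l$. We show that the contributions total at most $0.0568$.

\emph{Case 1: $x=x_k+h$ with $1\leq|h|<2$.} By symmetry take $h>0$, and let $u=\min(h,3/2)$. The convex function $q$ lies above its tangent at $6/5$, where $q=1.963\ldots$ and $q'=2.665\ldots$. Hence $q(h)\geq q(u)\geq\frac83u-\frac54$, so $\kappa\leq\bar\kappa:=12/(32u-15)$. By (\ref{eq:comb}) and $\ell(5/2)<1.36$, a frequency at distance $d\geq5/2$ from $x$ contributes at most $CW(d)$, where
\[
C=\left\{(1+1.36\bar\kappa)^2+\pi^2\bar\kappa^2\right\}^{1/2}.
\]

The first frequency to the right of $x$ is at a distance $d\geq4-h$. We claim that it contributes at most $CW(4-u)$. This is clear if $d\geq5/2$. If $d<5/2$, then $u=3/2$, and pairing $\frac1{n+1-h}$ with $\frac1{n+h}$ in (\ref{eq:q}) shows that $\kappa\leq2-h\leq d-2$. Thus $0\leq\pi\kappa\cos\pi d\leq\sin\pi d$, and by (\ref{eq:comb}) and (\ref{eq:first}) the contribution is at most
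\[
(1+\bar\kappa\ell(2))|K(d)|<\tfrac53\cdot0.0268<0.045<CW(5/2).
\]

The frequency $x_k$ contributes nothing. The remaining ones are at distances at least $5,9,\ldots$ on the left and $6,10,\ldots$ on the right. So the total is at most $C\{W(4-u)+0.0057\}$. The square of this bound is a polynomial with nonnegative coefficients in reciprocals of positive affine functions of $u$. Each monomial is log-convex, so the square is convex, and it suffices to check $u=1$ and $u=3/2$. There the bound is below $2.96\cdot0.019$ and $1.89\cdot0.03$ respectively, and both are less than $0.0568$.

\emph{Case 2: $\min_k|x-x_k|\geq2$, so that $\kappa=0$.} On each side of $x$ the frequencies are at distances at least $2,6,10,\ldots$. By (\ref{eq:first}) and (\ref{eq:lobes}), the first contributes at most $0.0268$ and the rest at most $S(6+1/\pi)<0.0019$. If on some side the first is absent or contributes at most $0.0262$, the total is at most $0.0262+0.0268+0.0038=0.0568$.

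Otherwise both neighbours of $x$ are at distances in $(2.3,3)$ and have amplitudes above $0.9M$. By (\ref{eq:bessel}) their difference, which lies in $(4.6,6)$, is a signal frequency. By A1 there is then no signal frequency in $[4,4.6]$. So the second frequency on each side either lies more than $4.6$ beyond the first or, by (\ref{eq:bessel}) again, has amplitude below $M/2$. It contributes at most $\max\{W(6.9),W(6)/2\}<0.001$, and the total is at most $2\{0.0268+0.001+S(10)\}<0.0568$.
\end{proof}

\subsection*{Proof of Lemma \ref{lem:noise}}

Campbell's formula \cite[section 3.2]{kingman} states that $\mathbb E\exp\int_0^Tf\,dN=\exp\int_0^T(e^f-1)\,d\Lambda$ for bounded measurable real $f$. Since $e^y-1-y\leq y^2$ for $|y|\leq1$, it implies
\begin{equation}
\mathbb E\exp\int_0^Tf\,d(N-\Lambda)\leq e^{s^2\Lambda(T)}\qquad\text{if }|f|\leq s\leq1.\label{eq:mgf}
\end{equation}

\begin{proof}
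By (\ref{eq:mgf}) with $f=\pm\beta/2$ and Markov's inequality, the bound on $\bar N_T$ fails with probability at most $2e^{-\Lambda(T)\beta^2/4}$.

For the bound on $Z$, convexity reduces us to $\kappa=\pm2/3$, and the symmetry $Z(-x)=\overline{Z(x)}$ reduces us further to $\kappa=2/3$. Consider the entire function
\[
X(z)=\frac{\gamma-1}{\gamma}\cdot\frac T2\left\{Z(z)+\tfrac23Z'(z)\right\}=\int_0^T\frac{\gamma-1}{\gamma}\left(1-\tfrac43i\phi\right)e^{-2iz\phi}\cos^2\phi\,d(N-\Lambda).
\]
We must bound the probability that $|X|>4y$ somewhere on the band, where $y=\frac{\gamma-1}{\gamma}\alpha(\Lambda(T)\log T)^{1/2}$.

Let $U$ be the set of complex numbers within $\rho=1/(\pi\gamma)$ of the band. Its area is $(4\gamma BT+1)\pi\rho^2$. Since $|1-\frac43i\phi|\leq1+\phi^2\leq1/\cos^2\phi$, for $z\in U$ the integrand above has modulus at most $(1-1/\gamma)e^{1/\gamma}\leq1$. Let $|\omega|=1$ and $0\leq s\leq1$. The value of $e^{s\omega X}$ at a point of the band is its average over a disc of radius $\rho$ contained in $U$. Hence (\ref{eq:mgf}) gives
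\[
\mathbb E\sup_{x\in[-BT,BT]}\left|e^{s\omega X(x)}\right|\leq\frac1{\pi\rho^2}\int_U\mathbb E\,e^{s\operatorname{Re}\omega X(z)}\,dA(z)\leq(4\gamma BT+1)e^{s^2\Lambda(T)},
\]
where $dA$ is area measure. If $|X(x)|>4y$, then $\operatorname{Re}\omega X(x)>2y$ for one of the three cube roots of unity $\omega$. By Markov's inequality the probability in question is at most
\[
3(4\gamma BT+1)e^{s^2\Lambda(T)-2sy}\leq8\gamma\pi BT\,e^{s^2\Lambda(T)-2sy}.
\]
Take $s=\min\{y/\Lambda(T),1\}$. If $y\leq\Lambda(T)$, the exponential equals $T^{-(\frac{\gamma-1}{\gamma}\alpha)^2}$. Otherwise it is at most $e^{-y}\leq\exp\{-(\Lambda(T)\log T)^{1/2}\}$. This gives (\ref{eq:prob}).
\end{proof}

\subsection*{Proof of Proposition \ref{prop:main}}

\begin{proof}
If $BT<2$, then $p=0$ by A1 and $R$ is empty, so there is nothing to prove. Otherwise we work on the event of Lemma \ref{lem:noise}.

\emph{The threshold.} The condition $|H|>\tau$ reads $|F|>2\tau$. Since $w\geq0$ we have $\sup|H|=H(0)$, so $2\tau=0.0574F(0)+8.46\hat\sigma$ with $\sigma\leq\hat\sigma\leq\mu\sigma$. The two lemmas give $|F(x_k)-a_k|\leq0.0104M+8\sigma$ for every $k$, and $a_0=M$. Substituting the case $k=0$ and using A2, we obtain
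\begin{equation}
0.0568M+8\sigma\leq2\tau<m-0.0104M-8\sigma\leq|F(x_k)|.\label{eq:sandwich}
\end{equation}

\emph{The number of estimates.} Let $x$ be a point of the band at distance at least $1$ from every $x_k$. Then $|\kappa(x)|\leq2/3$, so the two lemmas and (\ref{eq:sandwich}) give
\begin{equation}
|F(x)+\kappa(x)F'(x)|\leq2\tau.\label{eq:far}
\end{equation}
By (\ref{eq:peak}), every peak higher than $2\tau$ therefore lies in one of the intervals $(x_k-1,x_k+1)$. Let $P_k$ be the set of such peaks in the $k$-th interval. Since $\kappa(x_k\pm2)=0$, (\ref{eq:sandwich}) and (\ref{eq:far}) show that the maximum of $|F|$ over $[x_k-2,x_k+2]\cap[-BT,BT]$ is not attained at $x_k\pm2$. So it is attained at a peak, and $P_k$ has a highest point, of height at least $|F(x_k)|$.

Points of the same $P_k$ are less than $2$ apart, and points of different ones are more than $2$ apart. The rescaled region $R$ initially contains $P_1,\ldots,P_p$ and misses $P_0$. Each pass through step 3 thus selects a highest point $\hat x_k$ of one $P_k$, deletes that set, and leaves the others intact. Together with $\hat x_0=0$ this gives exactly $p+1$ estimates $\hat\nu_k=\hat x_k/T$, with $|\hat x_k-x_k|<1$ and $|F(\hat x_k)|\geq|F(x_k)|$.

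\emph{The precision.} Suppose $h=\hat x_k-x_k\neq0$, and let $\eta=G_k+Z$. The $k$-th signal cancels in (\ref{eq:peak}), and $|\kappa(\hat x_k)|\leq1/|h|$. Hence
\[
|h|\,\bigl\{|F(\hat x_k)|-|\eta(\hat x_k)|\bigr\}\leq|\eta'(\hat x_k)|\leq10M/g^3+12\sigma.
\]
By (\ref{eq:sandwich}) and the two lemmas, the term in braces is at least $m-0.0404M-16\sigma$. This exceeds $0.4m$ by A2, so $|h|<(25M/g^3+30\sigma)/m$. The last quantity is at most $30\epsilon(T)/348\leq\epsilon(T)/11$.
\end{proof}

\end{document}
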